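# Moment Analysis of the GI/G/c/K Retrial Queue with Constant Retrial Rate and of the GI/G/c Queue at Integer Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avrachenkov and Morozov proved that the GI/G/c/K retrial queue with constant retrial rate is stable when the throughput of an auxiliary loss system exceeds the arrival rate. We show that the same test, applied with servers removed one at a time, decides which moments of the stationary orbit size are finite. Let $d$ be the least number of removed servers for which the test fails, and let $T$ be the minimum of $d$ independent stationary residual service times. If the test fails strictly, the moment of order $r>0$ is finite exactly when $\mathsf E T^r<\infty$. If it fails with equality, we give a different explicit necessary and sufficient condition for every $r\ge1$, which also involves the interarrival distribution. Besides stability, we assume only that interarrival and service times are positive with finite means, and that an interarrival time can exceed a service time. The ordinary GI/G/c queue is included, without the last assumption. For that queue equality means integer load, the case missing from the known moment criterion for multiserver delays. For regularly varying service times of index greater than one, we also find the tail of the orbit size up to constant factors.

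**Keywords:** retrial queue, constant retrial rate, multiserver queue, moments, integer load, heavy tails, regeneration.

## 1. Introduction

Jobs arrive at a primary queue with $c$ identical servers and $w=K-c<\infty$ waiting places. The arrivals form a renewal process with generic interarrival time $\tau>0$ and rate $\lambda=1/\mathsf E\tau>0$. Service times, also called *sizes*, are i.i.d. with generic element $S>0$, and we choose the time unit so that $\mathsf ES=1$. A job that finds the primary queue full enters an orbit. A nonempty orbit makes attempts at the points of a Poisson process of rate $\mu_0$, and an attempt transfers one job if the primary queue has room. Arrivals, sizes and the Poisson process are independent. We also allow $\mu_0=\infty$ with $w=0$, in which case the orbit is the waiting line of the ordinary first-come-first-served GI/G/c queue.

A stability condition says that the orbit has a stationary distribution, but not whether that distribution has a mean or a variance. This paper gives a *necessary and sufficient condition* for each moment of order $r\ge1$ to be finite. It holds under the stability assumptions of [1], with no regularity assumption on $S$ or $\tau$.

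The constant retrial rate model is due to Fayolle [2], who used it for a telephone exchange. Avrachenkov and Yechiali [3] applied it to short TCP transfers. Avrachenkov and Morozov [1] obtained the stability condition for general $c$, $K$, $S$ and $\tau$, and Afanaseva [4] gave stability criteria for regenerative input. We know of no moment criterion for the multiserver model with general service times.

For the ordinary queue, Kiefer and Wolfowitz [5] showed that $\mathsf ES^{r+1}<\infty$ suffices for a finite $r$-th moment of the delay. Scheller-Wolf and Sigman [6] found that less is needed when there are spare servers, and Whitt [7] and Scheller-Wolf and Vesilo [8] developed this observation. Foss and Korshunov [9] proved the exact criterion for every service distribution when the load $\lambda$ is not an integer. At integer load, Vesilo and Scheller-Wolf [10] obtained partial conditions for service times of infinite variance. Blanchet and Murthy [11] found the order of the tail for two servers with regularly varying service times. To our knowledge, no general criterion at integer load was known. We obtain one for all $r\ge1$.

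The difficult case arises when long jobs occupy some servers and the remaining servers have throughput exactly $\lambda$. The orbit then has no drift, and its size is set by fluctuations. A moment criterion requires these fluctuations to be estimated from both sides without losing even a logarithmic factor. We do this by means of the regeneration cycles of the auxiliary loss system of [1]. The picture of several simultaneous long jobs comes from [7–9], and the role of zero-drift fluctuations from [10, 11].

Section 2 states and proves the criterion. Section 3 evaluates it for particular models, and Section 4 concludes.

## 2. Moment analysis

### 2.1. Auxiliary systems and the main result

Denote the retrial system by $\Sigma$ and its orbit size by $N(t)$. For $0\le i\le c$, let $\hat\Sigma_i$ be the loss system with $i$ servers and $w$ waiting places that is fed by both the renewal stream (the *$\lambda$-arrivals*) and the Poisson stream. Let $P_i$ be its loss probability, and let
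$$\theta_i=(\lambda+\mu_0)(1-P_i)$$
be its throughput, so that $\theta_0=0$. If $\mu_0=\infty$, then $\hat\Sigma_i$ consists of $i$ servers that are never idle, and $\theta_i=i$. We assume throughout that
$$\theta_c>\lambda,\qquad\text{and}\qquad \mathsf P(\tau>S)>0\ \text{ if }\mu_0<\infty. \tag{1}$$

For finite $\mu_0$, the first inequality is the condition $(\lambda+\mu_0)P_c<\mu_0$ of [1]. The main theorem of [1] states that under (1) the arrivals that find $\Sigma$ empty form a positive recurrent sequence of regeneration points. For $\mu_0=\infty$ we use the minimal stationary solution of Loynes [12]. In both cases $\Sigma$ has a time-stationary version. We write $N$ for its orbit size at time $0$. The law of $N$ is the limit of the time-averaged laws of $N(t)$ in a system that starts empty.

Define
$$d=\min\{j:\theta_{c-j}\le\lambda\}\in\{1,\dots,c\}.$$
We call the system *critical* if $\theta_{c-d}=\lambda$. In that case $d<c$.

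Put $\bar G(x)=\mathsf P(S>x)$ and $I(x)=\int_x^\infty\bar G(u)\,du$. Let $T_k$ be the minimum of $k$ independent stationary residual service times, so that
$$\mathsf P(T_k>x)=I(x)^k .$$
Let $V=S+\tau$, and let $\varphi(t)$ be the unique positive root $y$ of
$$y^2=t\,\mathsf E[V\min(V,y)].$$
This is Klass's fluctuation scale [13]. The ratio $\varphi(t)/\sqrt t$ is nondecreasing, $\varphi(t)/t$ decreases to zero, and
$$t\,\bar G(\varphi(t))\le1,\qquad t\,\mathsf E[S;\,S>\varphi(t)]\le\varphi(t). \tag{2}$$
Finally, let $S_t^*$ be the maximum of $\lceil t\rceil$ independent copies of $S$, and put
$$\Psi_r(t)=\varphi(t)^r+\mathsf E\min(t,S^*_t)^r .$$
This function is nondecreasing, and $\Psi_r(2t)\le2^{r+1}\Psi_r(t)$.

**Theorem 1.** *Assume (1).*

*(a) If the system is not critical and $r>0$, then $\mathsf EN^r<\infty$ if and only if $\mathsf ET_d^r<\infty$.*

*(b) If the system is critical and $r\ge1$, then $\mathsf EN^r<\infty$ if and only if*
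$$\mathsf ET_{d+1}^r<\infty\qquad\text{and}\qquad\mathsf E\Psi_r(T_d)<\infty. \tag{3}$$
*In particular, $\mathsf EN<\infty$ if and only if $\mathsf E\varphi(T_d)<\infty$.*

For $\mu_0=\infty$, part (a) is the criterion of [9]. The terms in (3) correspond to three ways in which the orbit can grow while $d$ servers are blocked. A further server may be blocked from the outset, the zero-drift fluctuations may accumulate, or a large job may start during the blocked period.

**Conventions.** The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. Sums over $L$ run over powers of two. Sizes are drawn in the order in which services start, and the history of a system includes the full size of every job already started. Simultaneous events are handled one at a time, departures first. The *rise* of a function $f$ on an interval is $\sup_{s\le u}(f(u)-f(s))$.

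Let $A(t)$ count the $\lambda$-arrivals in $[0,t]$, and let $Z_i(t)$ count the service starts of $\hat\Sigma_i$ in $[0,t]$. Put
$$X_i=A-Z_i,\qquad U_i=(\theta_i/\lambda)A-Z_i .$$
Thus $X_i(t)/t\to\lambda-\theta_i$, and $U_i$ has zero drift. Unless stated otherwise, $\hat\Sigma_i$ starts empty with a $\lambda$-arrival at time $0$.

### 2.2. Comparison of systems and long jobs

Call the $\lambda$-arrivals and the Poisson points *offers*. If $\mu_0=\infty$, any number of offers is available at every instant. Fix the offers, the sizes $S_1,S_2,\dots$ and release times $a_1\le a_2\le\cdots$.

A *schedule* for $i$ servers consists of nondecreasing admission epochs $e_n$, each using its own offer, and nondecreasing start epochs $b_n$, with $a_n\le e_n\le b_n\le\infty$. The $n$-th job to start leaves at $b_n+S_n$. At most $i$ jobs may be in service, and at most $i+w$ may be present.

The *greedy* schedule takes $e_1,b_1,e_2,b_2,\dots$ in turn as small as possible. With $i=c$ and $a_n$ equal to the $\lambda$-arrival epochs, it is $\Sigma$. Without release times it is $\hat\Sigma_i$. Coupling by the order of service starts is classical [14]. Part (c) below is a pathwise form of the comparison in [1], and for $\mu_0=\infty$ it corresponds to the bound of Gamarnik and Goldberg [15].

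**Lemma 1.** *(a) The greedy schedule minimizes every $e_n$ and $b_n$.*

*(b) $\theta_0<\theta_1<\dots<\theta_c$.*

*(c) If $\Sigma$ and $\hat\Sigma_c$ start empty with the same offers, they can be coupled so that*
$$N(t)\le w+1+\sup_{0\le s\le t}\big(X_c(t)-X_c(s)\big).$$

*Proof.* (a) Use induction on $n$. In any schedule, at least $n-i-w$ of the first $n-1$ jobs have left by $e_n$, and at least $n-i$ have left by $b_n$. By the induction hypothesis, these jobs have also left by those times in the greedy schedule. Hence the same choices are available to it.

(b) Only $\mu_0<\infty$ needs proof. Add to $\hat\Sigma_{i-1}$ a separate server that takes a lost job whenever it is free. This gives a schedule for $i$ servers, so by (a) it suffices to show that the added server has positive throughput.

Choose $h\le1$ with $\bar G(h)>0$. A loss occurs if $i+w$ Poisson offers come within time $h$ and the next $i$ sizes in $\hat\Sigma_{i-1}$ exceed $h$. Hence a positive fraction of the intervals $[2n,2n+1]$ contain a loss. Select one loss in each such interval. Each selected epoch lies in a service interval of the added server, and a service of length $S$ covers at most $S+1$ of them. The law of large numbers gives the claim.

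(c) Attach an orbit to $\hat\Sigma_c$, and send the rejected $\lambda$-arrivals to it. An admitted Poisson offer takes a real job from this orbit if there is one, and is a dummy otherwise. For $\mu_0=\infty$, apply this rule whenever a server is free. Give real jobs the sizes used in $\Sigma$, in order, and give dummies independent sizes.

The real jobs form a schedule for $\Sigma$, so by (a) the attached orbit dominates $N(t)$. It is empty when the last dummy before $t$ is admitted, and all later admissions are real. Admissions and starts in any interval differ by at most $w$. The additional $1$ allows for a simultaneous arrival. ∎

Consider a job that is in service at some time in an interval $J$. Its *$J$-size* is its remaining service time at the first such time.

**Lemma 2.** *In any of the systems above, let $J$ be a deterministic interval of length $\ell\ge0$. The probability that $k$ distinct jobs have $J$-sizes exceeding $x_1,\dots,x_k$ is at most*
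$$C_k\prod_{j=1}^k\big(I(x_j)+(\ell+1)\bar G(x_j)\big).$$
*For jobs started after a stopping time, the same bound holds conditionally on the history.*

*Proof.* Among the jobs started in an interval of length $h$, at most $c$ have size greater than $h$. By Wald's identity, the expected number of future starts in such an interval is at most $c/\bar G(h)$, whatever the history. A job started $u$ time units before $J$ has $J$-size above $x$ with probability $\bar G(x+u)$. Summing over intervals of length $h$ bounds the expected number of such jobs by $C(I(x)+(\ell+1)\bar G(x))$. For $k$ jobs, sum over their possible orders of starting and condition successively. ∎

### 2.3. Fluctuations of the auxiliary systems

Put $g_y(u)=|u|\min(|u|,y)$. Let $W_n$ be a random walk with nondegenerate steps $\xi$ of mean zero. We use four standard facts.

**(R1)** If $y_n$ solves $y^2=n\mathsf Eg_y(\xi)$, then $\mathsf E|W_n|/y_n$ lies between two absolute positive constants [13].

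**(R2)** For an integer $q\ge1$, the probability that the walk rises by more than $2qz$ within $n$ steps, and before its first step exceeding $z$, is at most $(2\mathsf E|W_n|/z)^q$.

This is Hoffmann-Jørgensen's argument. Restart whenever the rise since the last restart exceeds $z$. Each completed stretch rises by at most $2z$, so $q$ stretches must be completed. Doob's inequality bounds the probability of completing each one.

**(R3)** Let $\zeta_k$ be i.i.d. with $\mathsf E|\zeta|^{1+\gamma}<\infty$ for some $\gamma\in(0,1]$. For all $\varepsilon,q>0$ there is $\delta>0$ such that the walk with steps $\min(\zeta_k,\delta n)-\mathsf E\zeta$ rises by more than $\varepsilon n$ in $n$ steps with probability at most $Cn^{-q}$.

This is a Fuk–Nagaev bound [16]. It also follows from (R2) and the estimate $\mathsf E|W_n|\le Cn^{1/(1+\gamma)}$.

**(R4)** For an integrable stopping time $\nu$, we have $\mathsf Eg_y(W_\nu)\le4\,\mathsf E\nu\,\mathsf Eg_y(\xi)$.

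Indeed, let $f(u)=u^2$ for $|u|\le y$, and $f(u)=2y|u|-y^2$ otherwise. Then $g_y\le f\le2g_y$ and $f(v+u)\le f(v)+f'(v)u+2f(u)$.

In this subsection $1\le i\le c$, and we assume that
$$\mathsf ES^{1+\gamma}<\infty\quad\text{for some }\gamma\in(0,1]. \tag{4}$$
This will cost no generality. If $\mathsf ET_k^r<\infty$ for some $k$ and $r>0$, then $I(x)\le Cx^{-r/k}$, which gives (4).

**Lemma 3.** *The process $U_i$ is a sum of at most $c+1$ independent cumulative processes. Each has cycles of finite mean length and cycle increments $\xi$ of mean zero. They have the following properties.*

*(A) For every $q$ there is $\delta>0$ such that the following holds from any state with remaining service times at most $\delta x$. The probability that a component rises by more than $x$, before its current cycle ends and before a job of size above $\delta x$ starts, is at most $Cx^{-q}$.*

*(B) For some $\delta>0$, $\mathsf P(\xi>x)\le C\bar G(\delta x)+Cx^{-3}$. Also, $\mathsf Eg_y(\xi)\le C\,\mathsf Eg_y(V)$ for $y\ge1$.*

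*(C) Suppose that $\theta_i=\lambda$ and $S$ is unbounded. Then the sum of $\mathsf Eg_y(\xi)$ over the components is at least $\kappa\,\mathsf Eg_y(V)$ for $y\ge1$. Moreover, for one component, some $\delta>0$, all large $y$ and all $z$,*
$$\mathsf P(\xi>\delta y,\ \text{cycle length}\le2z)\ge\tfrac12\mathsf P(y<S\le z).$$

*Proof.* Suppose first that $\mu_0=\infty$. One component is $(i/\lambda)A(t)-it$, with cycle length $\tau$ and increment $i/\lambda-i\tau$. Each server contributes $t$ minus its number of starts, with cycle length $S$ and increment $S-1$. All the claims are then immediate.

Now let $\mu_0<\infty$. There is one component, and its cycles begin at the $\lambda$-arrivals that find $\hat\Sigma_i$ empty.

*Regeneration.* From an arbitrary initial state, let $\nu$ be the first $n\ge1$ such that $\lambda$-arrival $n+1$ finds the system empty. Let $\rho_n$ be the largest remaining service time that arrival $n$ finds. Between arrivals $n$ and $n+1$, let $\tau_n$ be the elapsed time, $\Pi_n$ the number of Poisson points, and $Y_n$ the largest size started. At most $w+1+\Pi_n$ jobs start in this interval, so the conditional tail of $Y_n$ is at most $\min(1,C\bar G)$.

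Put $b=\mathsf E\min(\tau,1)$ and $[u]=u\mathbf 1\{u>D\}$. Choose $D\ge1$ so that $\mathsf E[Y;\,Y>D]\le b/4$ for a variable $Y$ with the dominating tail. We have
$$[\rho_{n+1}]\le[\rho_n]-\min(\tau_n,1)\mathbf 1\{\rho_n>D\}+[Y_n].$$
With $H_m=\#\{n\le m:\rho_n\le D\}$, summation gives
$$\sum_{n\le m}\min(\tau_n,1)\le\rho_1+\sum_{n\le m}[Y_n]+H_m. \tag{5}$$

By (1), there are $s_0<s_1<s_2$ with $\mathsf P(S\le s_0)>0$ and $\mathsf P(s_1\le\tau\le s_2)>0$. During a run of such sizes and interarrival times with no Poisson points, the work found by successive arrivals falls by at least $s_1-s_0$ until it vanishes. So whenever $\rho_n\le D$, the system empties within a fixed number of arrivals with probability bounded away from zero. Hence $H_\nu$ has an exponentially bounded tail. Taking expectations in (5) at $\min(\nu,m)$ and letting $m\to\infty$ gives
$$\mathsf E[\nu\mid\text{state at arrival }1]\le C(1+\rho_1). \tag{6}$$
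This step does not use (4). Cycles therefore have finite mean length, and $\mathsf E\xi=0$ by the renewal reward theorem.

*Property (A).* Suppose that $\nu>m$ and that $\rho_1,Y_1,\dots,Y_m\le\delta m$, where $\delta\le b/8$. Outside an event of exponentially small probability, the left side of (5) is at least $3bm/4$ and $H_m\le bm/8$. Then $\sum_{n\le m}\min([Y_n],\delta m)\ge bm/2$. By stochastic domination and (R3), this has probability at most $Cm^{-q}$ for small $\delta$. Since $U_i$ increases only by $\theta_i/\lambda$ at each $\lambda$-arrival, (A) follows.

*Property (B).* By Wald's identity, a cycle contains a size above $\delta x$ with probability at most $C\bar G(\delta x)$. Hence $\mathsf P(\nu>x)\le C\bar G(\delta x)+Cx^{-3}$. This gives the tail bound for $\xi\le(\theta_i/\lambda)\nu$, and also $\mathsf Eg_y(\nu)\le C\,\mathsf Eg_y(V)$. Next, $|\xi|\le C\nu+\sum_{n\le\nu}\Pi_n$. Since $\mathsf E(\Pi_n-\mu_0\tau_n)^2=\mu_0/\lambda$, we have $\mathsf Eg_y(\Pi_n-\mathsf E\Pi_n)\le C\,\mathsf Eg_y(V)$. Now apply (R4).

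*Property (C).* Condition on the first job of a cycle having size $s$. Until time $s$ the other jobs form $\hat\Sigma_{i-1}$, so $U_i(s)/s\to\lambda-\theta_{i-1}>0$ in probability as $s\to\infty$. The remaining service times at time $s$ are tight by Lemma 2, and the time to the next $\lambda$-arrival is tight. By (6), so are the length and the increment of the rest of the cycle. Thus, with conditional probability tending to one, $\xi>\delta s$ and the cycle length is at most $2s$. This proves the second claim.

Condition instead on the first interarrival time being $s$. Until time $s$ the system is an $M/G/i/(i+w)$ queue, which has positive throughput, and the rest of the cycle is again tight. Hence $\xi<-\delta s$ with conditional probability tending to one.

Together these estimates give $\mathsf P(|\xi|>\delta x/2)\ge\kappa\,\mathsf P(V>x)$ for large $x$. As $\xi$ is nondegenerate, integration gives the first claim. ∎

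By (R1) and (B), the walk of cycle increments of each component satisfies
$$\mathsf E|W_n|\le C\varphi(n). \tag{7}$$

Start $\hat\Sigma_i$ in any state with remaining service times at most $x$ and any elapsed interarrival time. Let $F(L,x)$ be the rise of $U_i$ on $[0,2L]$, stopped at the first start of a job of size above $x$.

**Lemma 4.** *For all $\varepsilon,q>0$ there is $\delta>0$ such that, uniformly in the initial state, for $L\ge1$ and $0<y\le4\lambda L$,*
$$\mathsf P(F(L,\delta y)>\varepsilon y)\le C(\varphi(L)/y)^q,\qquad \mathsf P(F(L,\delta L)>\varepsilon L)\le CL^{-q}.$$

*Proof.* It suffices to treat one component and integer $q$. Outside an event of probability $Ce^{-\kappa L}$, the component begins at most $CL$ cycles. Its rise is at most the rise of its walk plus twice the largest rise within a cycle.

For the first bound we may assume that $y\ge\varphi(L)\ge\kappa\sqrt L$. Put $z=\varepsilon y/(2q+2)$. By (A), for small $\delta$ the probability that some cycle rises by more than $z$ before stopping is at most $CLy^{-q-2}\le C(\varphi(L)/y)^q$. Apply (R2) and (7) to the walk.

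For the second bound, replace $\xi$ by $\max(\xi,-D)$. For large $D$ this variable has arbitrarily small mean, and by (B) it has a moment of order $1+\gamma$. Use (A) as before, and then (R3). ∎

**Lemma 5.** *Suppose that $\theta_i=\lambda$ and $S$ is unbounded. There are $a\ge1$ and $\kappa>0$ such that, for all large $\ell$:*

*(i) $\mathsf P(X_i(\ell)>\kappa y)\ge\kappa\ell\,\mathsf P(y<S\le\ell/8)$ whenever $y\ge a\varphi(\ell)$;*

*(ii) either $\mathsf P(X_i(\ell)>\kappa\varphi(\ell))\ge\kappa$, or $\ell\,\mathsf E[S;\,S>a\varphi(\ell)]\ge\kappa\varphi(\ell)$.*

*Proof.* Here $X_i=U_i$. Write $\varphi=\varphi(\ell)$. Since cycles have finite mean length, the contribution of the unfinished cycle at a deterministic time is tight, uniformly in that time. By (7) and Doob's inequality, the values of each component at times $u\le\ell$, divided by $\varphi$, therefore form a tight family for $\ell\ge1$.

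(i) In the component singled out in (C), call a cycle *special* if $\xi>\delta y$ and its length is at most $\ell/4$. The probability $p$ of a special cycle satisfies
$$\tfrac12\mathsf P(y<S\le\ell/8)\le p\le C/\ell,$$
where the upper bound comes from (B).

Take $\varepsilon$ small and $a'$ large. For each $k\le\varepsilon\ell$, with probability at least $p/2$, cycle $k$ is the first special one, and the earlier cycles have total length at most $\ell/2$ and total increment at least $-a'\varphi$. Given this, with probability at least $1/2$, the remainder of this component up to time $\ell$ and each other component contribute at least $-a'\varphi$ each. Then $X_i(\ell)\ge\delta y-(c+2)a'\varphi$, which exceeds $\delta y/2$ if $a$ is large. These events are disjoint in $k$, and summing proves (i).

(ii) For each component, sum its first $\lfloor\ell/m\rfloor$ increments, where $m$ is its mean cycle length. Let $W$ be the total over all components. The number of cycles completed by time $\ell$ is $\ell/m+o(\ell)$ in probability, and $\varphi(\varepsilon\ell)\le\sqrt\varepsilon\,\varphi$. Thus (7) and Doob's inequality give $(X_i(\ell)-W)/\varphi\to0$ in probability.

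By (C), (R1) and Jensen's inequality, $\mathsf EW^+=\tfrac12\mathsf E|W|\ge2\kappa_1\varphi$ for some $\kappa_1>0$. Put $z=a\varphi/\delta$, with $\delta\le1$ as in (B). Let $W'$ be the sum of those terms of $W$ that have absolute value at most $z$. By (B), both its mean and its standard deviation are $O(\varphi)$. Since $W\le W'+\sum\xi\mathbf 1\{\xi>z\}$, the Cauchy–Schwarz inequality and (B) give
$$\kappa_1\varphi\le\mathsf E[W;\,W>\kappa_1\varphi]\le C\varphi\,\mathsf P(W>\kappa_1\varphi)^{1/2}+C\ell\,\mathsf E[S;\,S>a\varphi]+C\ell z^{-2}.$$
The last term is bounded while $\varphi\to\infty$. This proves (ii). ∎

### 2.4. Proof of sufficiency

Assume (4). We first prove that for every $q$ there is $\delta>0$ such that, for $y\ge1$,
$$\mathsf P(N>y+w+1)\le Cy^{-q}+C\sum_{L\ge y/(4\lambda)}I(\delta L)^d\,u(L,y). \tag{8}$$
In every case we may take $u=1$. In the critical case we may take
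$$u(L,y)=\min\big\{1,\ I(\delta y)+L\bar G(\delta y)+(\varphi(L)/y)^q\big\}. \tag{9}$$

Start empty, with a stationary renewal input. Fix $t$, and let $Y\ge0$ be the supremum in Lemma 1(c). It suffices to bound $\mathsf P(Y>y)$ uniformly in $t$.

Let $\Omega_L$ be the event that the supremum is attained at some $s$ with $L\le t-s\le2L$. We have $Y\le A(t)-A(s)$, and an interval of length $\max(1,y/(2\lambda))$ contains more than $y$ arrivals with probability at most $Ce^{-\kappa y}$. Hence
$$\mathsf P(Y>y)\le Ce^{-\kappa y}+\sum_{L\ge y/(4\lambda)}\mathsf P(\Omega_L,\,Y>y).$$

Fix $L$ and put $J=[(t-2L)^+,t]$. Call a job of $\hat\Sigma_c$ *long* if its $J$-size exceeds $\delta L$, and *short* otherwise. Let $j$ be the number of long jobs. Since $L\bar G(\delta L)\le(2/\delta)I(\delta L/2)$, Lemma 2 gives
$$\mathsf P(j\ge k)\le Cm_L^k,\qquad m_L=I(\delta L/2). \tag{10}$$

Cut $J$ into *phases* at the starts and departures of long jobs. If $j\le d$, there are at most $2d+1$ phases. Each phase begins at a stopping time. In a phase with $k<c$ long jobs in service, the other jobs evolve as $\hat\Sigma_{c-k}$, so Lemma 4 applies.

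*Fewer than $d$ long jobs.* Put $\eta=\theta_{c-d+1}/\lambda-1>0$. On $\{j<d\}$, every phase has $\theta_{c-k}/\lambda\ge1+\eta$. By Lemma 4, outside an event of probability $CL^{-q}$, the rise of $(1+\eta)A-Z_c$ on $J$ is at most $(2d+1)\varepsilon L$. On $\Omega_L$ we also have $Z_c(t)-Z_c(s)\le A(t)-A(s)$. It follows that
$$Z_c(t)-Z_c(t-L)\le\varepsilon'L,\qquad\varepsilon'=(2d+1)\varepsilon/\eta. \tag{11}$$

Choose $\varepsilon$ so that $\varepsilon'\le\min(1/8,\mu_0/4)$, and take $\delta\le1/(4c)$ small. Under (11), the total short work done in $(t-L,t]$ is at most $c\delta L$ plus the sum of the next $\varepsilon'L$ sizes, each truncated at $\delta L$. By (R3), this exceeds $L/2$ with probability at most $CL^{-q}$.

Otherwise, since $j<c$, the total time in $(t-L,t]$ during which some server is idle is at least $L/2$. This is impossible if $\mu_0=\infty$. If $\mu_0<\infty$, each Poisson point in this idle time causes a start. The number of points in the first $L/2$ units of idle time after $t-L$ is Poisson with mean $\mu_0L/2$, so (11) then has exponentially small probability. Thus
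$$\mathsf P(\Omega_L,\,j<d)\le CL^{-q}.$$
Together with (10), this proves (8) with $u=1$.

*The critical case.* The event $\{j>d\}$ has probability at most $Cm_L^{d+1}$. On $\{j=d\}$, every phase has $\theta_{c-k}\ge\lambda$. Hence $\Omega_L\cap\{Y>y\}$ forces $U_{c-k}$ to rise by more than $y/(2d+1)$ in some phase.

By Lemma 2, the probability of $d$ long jobs together with a short job of $J$-size above $\delta y$ is at most
$$Cm_L^d\big(I(\delta y)+L\bar G(\delta y)\big).$$

Suppose there is no such short job. Fix a phase, and fix the number $k'\le d$ of long jobs seen by its beginning. This history has probability at most $Cm_L^{k'}$. By Lemma 4, the required rise has conditional probability at most $C(\varphi(L)/y)^q$, and it is completed at a stopping time within the phase. The other $d-k'$ long jobs must start later, which has conditional probability at most $Cm_L^{d-k'}$. The product is $Cm_L^d(\varphi(L)/y)^q$.

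Finally, $m_L\le I(\delta y/(8\lambda))$ because $L\ge y/(4\lambda)$. After decreasing $\delta$, we obtain (8) with (9).

*Integration.* Take $q>r$ and $\delta\le\min(1,1/(4\lambda))$. With $u=1$, (8) gives
$$\mathsf EN^r\le C+C\sum_LL^rI(\delta L)^d,$$
which is finite if $\mathsf ET_d^r<\infty$. This proves sufficiency in (a).

With (9), it gives
$$\mathsf EN^r\le C+C\sum_LI(\delta L)^d\Big[\varphi(L)^r+L\int_0^L y^{r-1}\bar G(y)\mathbf 1\{y\ge\varphi(L)\}\,dy+\int_0^Ly^{r-1}I(y)\,dy\Big].$$
Write $I(\delta L)^d=\mathsf P(L<T')$, where $T'=T_d/\delta$. Since $\varphi(2L)\ge\sqrt2\,\varphi(L)$, the first term contributes at most $C\,\mathsf E\varphi(T')^r$. By (2),
$$\bar G(y)\sum_{L<T',\ \varphi(L)\le y}L\le2\min\big(1,T'\bar G(y)\big).$$
Also, $\min(1,t\bar G(y))\le C\,\mathsf P(S_t^*>y)$. So the first two terms together contribute at most $C\,\mathsf E\Psi_r(T')\le C\,\mathsf E\Psi_r(T_d)$.

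By Hölder's inequality, the third term contributes at most
$$\sum_{n\ge0}\int_0^\infty y^{r-1}I(y)I(\delta2^ny)^d\,dy\le\sum_{n\ge0}(\delta2^n)^{-rd/(d+1)}\int_0^\infty y^{r-1}I(y)^{d+1}dy. \tag{12}$$
The right side is at most $C\,\mathsf ET_{d+1}^r$. This proves sufficiency in (b).

### 2.5. Proof of necessity

We now work with the stationary version of $\Sigma$. Fix $1\le k\le c$. Let $B_L$ be the event that $k$ jobs are in service throughout $[-L,0]$ and that a $\lambda$-arrival occurs in $(-L,-L+D]$.

**Lemma 6.** *For a suitable $D$ and all large $L$, we have $\mathsf P(B_L)\ge\kappa I(2L)^k$.*

*Proof.* Consider the slots $(-2Dn,-2D(n-1)]$ for $n\ge n_0$, where $n_0$ is the least integer with $2D(n_0-1)\ge L$. Fix $n_1>\dots>n_k\ge n_0$. Draw $k$ independent sizes in advance, and give the $l$-th one to the first job that starts in slot $n_l$, if there is such a job. This does not change the law of the system. Condition on the $l$-th size exceeding $2Dn_l$ for every $l$.

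Suppose that at the beginning of slot $n_l$ all undesignated jobs in service have remaining time at most $D$, and that a $\lambda$-arrival occurs in the second half of the slot. Fewer than $c$ designated jobs are present, so some job must start in this slot.

Lemma 2 still applies to the undesignated jobs, and the input is stationary and unaffected by the conditioning. For large $D$, these conditions therefore hold in all $k$ slots, together with an arrival in $(-L,-L+D]$, with conditional probability at least $1/2$.

In that event $B_L$ occurs, and the first job of each chosen slot is in service at time $0$. At most $\binom ck$ choices of slots can have the latter property at once. Consequently,
$$2\binom ck\mathsf P(B_L)\ge\sum_{n_1>\dots>n_k\ge n_0}\prod_{l=1}^k\bar G(2Dn_l)\ge\frac1{k!}\Big(\sum_{n\ge n_0+k}\bar G(2Dn)\Big)^k\ge\kappa I(2L)^k.\qquad∎$$

Fix a large $L_0\ge2D$. Let $\Lambda$ be the largest power of two $L\ge L_0$ for which $B_L$ occurs, and put $\Lambda=0$ if there is none. Lemmas 2 and 6 give, for large $x$,
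$$\kappa I(4x)^k\le\mathsf P(\Lambda\ge x)\le CI(x/2)^k. \tag{13}$$

On $\{\Lambda=L\}$, let $-\ell$ be the first $\lambda$-arrival after $-L$, so that $L/2\le\ell\le L$. The event $\{\Lambda=L\}$ is determined by the history at this arrival. The jobs admitted in $[-\ell,0]$ have fresh sizes, and up to time $0$ they form a schedule for $c-k$ servers. Lemma 1(a) therefore gives
$$N+w\ge X_{c-k}(\ell), \tag{14}$$
where, conditionally on that history, $X_{c-k}$ is a fresh copy of the auxiliary process.

If $\theta_{c-k}<\lambda$, then $X_{c-k}$ has positive drift. By (13) and (14),
$$\mathsf P(N>x)\ge\kappa I(Cx)^k\quad\text{for large }x. \tag{15}$$
With $k=d$, this proves necessity in (a). In the critical case, Lemma 1(b) allows $k=d+1$, which proves that the first condition in (3) is necessary.

It remains to prove the second condition in (3), assuming that $\mathsf EN^r<\infty$ and $r\ge1$. The first condition now gives (4). We may assume that $S$ is unbounded, since otherwise $T_d$ is bounded.

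Take $k=d$, and put
$$E_\ell=\mathsf E\big(X_{c-d}(\ell)^+\big)^r,\qquad Q_\ell=\ell\,\mathsf E[S^r;\,a\varphi(\ell)<S\le\ell/8].$$
Integrating Lemma 5(i) over $y$ gives $Q_\ell\le CE_\ell$ for large $\ell$.

The first alternative of Lemma 5(ii) gives $\varphi(\ell)^r\le CE_\ell$. For the second alternative, Hölder's inequality and (2) give
$$\big(\ell\,\mathsf E[S;\,a\varphi(\ell)<S\le\ell/8]\big)^r\le Q_\ell .$$
Also $\mathsf E[S;\,S>\ell/8]\le2I(\ell/16)$. Since $I\le1$, in both alternatives
$$\varphi(\ell)^r\le CE_\ell+C\ell^rI(\ell/16).$$
Splitting at $a\varphi(\ell)$ and $\ell/8$, we similarly obtain
$$\mathsf E\min(\ell,S_\ell^*)^r\le a^r\varphi(\ell)^r+2Q_\ell+C\ell^rI(\ell/16).$$
Thus $\Psi_r(\ell)\le CE_\ell+C\ell^rI(\ell/16)$ for large $\ell$. By (14) and the upper bound in (13),
$$\mathsf E[\Psi_r(\Lambda/2);\,\Lambda>0]\le C\,\mathsf E(N+w)^r+C\sum_LL^rI(L/32)^{d+1}<\infty.$$
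The lower bound in (13) and the doubling property of $\Psi_r$ now give $\mathsf E\Psi_r(T_d)<\infty$.

Finally, let $r=1$. For $t\ge1$, (2) gives $\mathsf ES_t^*\le3\varphi(t)$ and $\mathsf E\min(t,T_1)=\int_0^tI(u)\,du\le2\varphi(t)$. So (3) reduces to $\mathsf E\varphi(T_d)<\infty$. This completes the proof of Theorem 1. ∎

## 3. Application to particular queueing models

Assumption (1) remains in force.

### 3.1. Finite variances

**Corollary 1.** *Suppose that the system is critical, that $\mathsf ES^2+\mathsf E\tau^2<\infty$, and that $r\ge1$.*

- *If $d=1$, then $\mathsf EN^r<\infty$ if and only if $\mathsf ES^{1+r/2}<\infty$.*
- *If $d\ge2$, then $\mathsf EN^r<\infty$ if and only if $\mathsf ET_{d+1}^r<\infty$.*

*Proof.* Here $\varphi(t)\asymp\sqrt t$ for $t\ge1$. If $r\le2$, then $\mathsf E(S_t^*)^r\le Ct^{r/2}$. If $r>2$, use $\mathsf E\min(t,S_t^*)^r\le2t\,\mathsf E\min(t,S)^r$ for $t\ge1$. As in (12),
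$$\int_0^\infty y^{r-1}\bar G(y)\,\mathsf E[T_d;\,T_d>y]\,dy\le C\sum_{n\ge0}2^{n(1-rd/(d+1))}\,\mathsf ET_{d+1}^r,$$
and the series converges. In both cases (3) reduces to $\mathsf ET_{d+1}^r+\mathsf ET_d^{r/2}<\infty$.

For $d=1$, we have $\mathsf ET_2^r\le(\mathsf ET_1^{r/2})^2$, and $\mathsf ET_1^{r/2}<\infty$ is equivalent to $\mathsf ES^{1+r/2}<\infty$. For $d\ge2$, finiteness of $\mathsf ET_{d+1}^r$ gives $I(x)^d\le Cx^{-rd/(d+1)}$, and hence $\mathsf ET_d^{r/2}<\infty$. ∎

### 3.2. Regularly varying service times

Let $\psi(x)=x^2/\mathsf E[V\min(V,x)]$ be the inverse function of $\varphi$.

**Corollary 2.** *Let $\bar G$ be regularly varying with index $-\alpha$, where $\alpha>1$. If the system is not critical, then $\mathsf P(N>x)\asymp I(x)^d$ as $x\to\infty$. If it is critical, then*
$$\mathsf P(N>x)\asymp I(x)^{d+1}+I(\psi(x))^d+\bar G(x)\int_x^{\psi(x)}I(t)^d\,dt. \tag{16}$$

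*Proof.* The first claim follows from (8) and (15).

For the upper bound in (16), apply (8) with (9). Use $u\le1$ for $L>\psi(x)$, and $(\varphi(L)/x)^q\le(L/\psi(x))^{q/2}$ for $L\le\psi(x)$. For large $q$, Potter's bounds give the three terms shown.

For the lower bound, (15) supplies the first term. By Karamata's theorem, the second alternative of Lemma 5(ii) implies $\ell\,\bar G(a\varphi(\ell))\ge\kappa$. Lemma 5(i) then gives the first alternative, with a smaller constant. Applying (14) on $\{\Lambda\ge C\psi(x)\}$ therefore supplies the second term.

Lemma 5(i) and (14) also give, for large $C$ and small $\varepsilon$,
$$\mathsf P(N>x)\ge\kappa\,\bar G(x)\,\mathsf E[\Lambda;\,Cx\le\Lambda\le\varepsilon\psi(x)].$$
By (13), this supplies the third term. The omitted end contributions are bounded by multiples of the first two terms, because $x\bar G(x)\le CI(x)$ and $\psi(x)\bar G(x)\le1$. ∎

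Suppose in addition that $\tau$ has a regularly varying tail of index $-\alpha'$, or has finite variance, in which case put $\alpha'=2$. In the critical case, (16) gives
$$\lim_{x\to\infty}\frac{-\log\mathsf P(N>x)}{\log x}=(\alpha-1)\min\{d+1,\ \alpha d,\ \alpha'd\}.$$
So heavy-tailed *interarrival* times can destroy moments of the orbit size in a critical system. In a noncritical system they matter only through $d$.

### 3.3. Erlang model

For Poisson input and $K=c$, the $P_i$ are given by Erlang's formula with offered load $\lambda+\mu_0$. Hence
$$d=\min\Big\{j:\ \frac{(\lambda+\mu_0)^{c-j}/(c-j)!}{\sum_{n=0}^{c-j}(\lambda+\mu_0)^n/n!}\ge\frac{\mu_0}{\lambda+\mu_0}\Big\}.$$
The insensitivity observed in [1] thus extends to $d$ and to criticality, and the whole criterion is explicit.

For example, take $c=2$, $\lambda=1/2$ and Pareto service times of index $\alpha$. The stability condition is $\mu_0>\mu_*$, where $\mu_*=(\sqrt7-1)/3-1/2$. Theorem 1 gives the following.

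| Retrial rate | $d$ | Mean orbit size is finite exactly when |
|---|---|---|
| $\mu_*<\mu_0<1/2$ | $1$ | $\alpha>2$ |
| $\mu_0=1/2$ | $1$, critical | $\alpha>(1+\sqrt5)/2$ |
| $\mu_0>1/2$ | $2$ | $\alpha>3/2$ |

### 3.4. The ordinary queue at integer load

For $\mu_0=\infty$ we have $d=c-\lfloor\lambda\rfloor$, and the system is critical exactly when $\lambda$ is an integer. Let $\mathcal W$ be the stationary delay. By the distributional form of Little's law [17], $N$ is distributed as the number of points of a stationary renewal process in an interval of independent length $\mathcal W$. Hence $N$ and $\mathcal W$ have the same finite moments.

**Corollary 3.** *Consider a first-come-first-served GI/G/c queue with positive interarrival and service times of finite mean, and with integer load $\lambda\in\{1,\dots,c-1\}$. For every $r\ge1$,*
$$\mathsf E\mathcal W^r<\infty\iff\mathsf ET_{c-\lambda+1}^r+\mathsf E\Psi_r(T_{c-\lambda})<\infty.$$
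*In particular, the mean delay is finite if and only if $\mathsf E\varphi(T_{c-\lambda})<\infty$.*

Together with [9], this decides the finiteness of every delay moment of order $r\ge1$ at every stable load. For $c=2$ and $\lambda=1$, with interarrival times of finite variance and $\alpha\ne2$, (16) gives the tail exponents found in [11].

## 4. Conclusion

The loss probabilities of the auxiliary systems with $c,c-1,\dots,0$ servers control the moments of the orbit as well as its stability. They determine how many long jobs are needed to remove the negative drift. If the remaining drift is positive, the minimum of that many residual service times decides every moment. If it is zero, condition (3) decides every moment of order at least one, and this includes the GI/G/c queue at integer load.

Two restrictions remain. For a finite retrial rate we have kept the regeneration assumption of [1]. In the critical case, moments of order below one are covered only for regularly varying service times, through Corollary 2.

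## References

1. K. Avrachenkov and E. Morozov. Stability analysis of GI/GI/c/K retrial queue with constant retrial rate. *Math. Methods Oper. Res.* 79 (2014), 273–291. Preprint: arXiv:1007.1548.
2. G. Fayolle. A simple telephone exchange with delayed feedbacks. In *Teletraffic Analysis and Computer Performance Evaluation*, Elsevier, 1986.
3. K. Avrachenkov and U. Yechiali. Retrial networks with finite buffers and their application to Internet data traffic. *Probab. Engrg. Inform. Sci.* 22 (2008).
4. L. G. Afanaseva. Stability conditions for retrial queueing systems with regenerative input flow. *J. Math. Sci.* 254 (2021), 446–455.
5. J. Kiefer and J. Wolfowitz. On the characteristics of the general queueing process, with applications to random walk. *Ann. Math. Statist.* 27 (1956).
6. A. Scheller-Wolf and K. Sigman. Delay moments for FIFO GI/GI/s queues. *Queueing Systems* 25 (1997).
7. W. Whitt. The impact of a heavy-tailed service-time distribution upon the M/GI/s waiting-time distribution. *Queueing Systems* 36 (2000).
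8. A. Scheller-Wolf and R. Vesilo. Structural interpretation and derivation of necessary and sufficient conditions for delay moments in FIFO multiserver queues. *Queueing Systems* 54 (2006).
9. S. Foss and D. Korshunov. On large delays in multi-server queues with heavy tails. *Math. Oper. Res.* 37 (2012). Preprint: arXiv:1104.3192.
10. R. Vesilo and A. Scheller-Wolf. Delay moment bounds for multiserver queues with infinite variance service times. *INFOR* 51 (2013).
11. J. Blanchet and K. Murthy. Tail asymptotics for delay in a half-loaded GI/GI/2 queue with heavy-tailed job sizes. *Queueing Systems* 81 (2015).
12. R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.* 58 (1962).
13. M. J. Klass. Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. *Ann. Probab.* 8 (1980).
14. D. Sonderman. Comparing multi-server queues with finite waiting rooms, I and II. *Adv. Appl. Probab.* 11 (1979).
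15. D. Gamarnik and D. A. Goldberg. Steady-state GI/GI/n queue in the Halfin–Whitt regime. *Ann. Appl. Probab.* 23 (2013).
16. D. Kh. Fuk and S. V. Nagaev. Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16 (1971).
17. R. Haji and G. F. Newell. A relation between stationary queue and waiting time distributions. *J. Appl. Probab.* 8 (1971).
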